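# On Unlimited Sampling in Shift-Invariant Models: Only Periodic Signals Obstruct Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** A modulo converter keeps only the fractional part of each sample. For bandlimited functions of one variable, nothing but an additive constant is lost once the sampling rate exceeds a fixed multiple of the bandwidth, however large the amplitude. Which other signal classes and sampling geometries have this property?

We answer this question for every model described by convolution equations with rapidly decaying kernels, in any dimension and with any number of channels. Modulo samples determine a filter output for all bounded signals if and only if they determine it for all *periodic* signals. Recovery is then automatically local and stable, and identifiability reduces to linear algebra at roots of unity. No spectral gap is assumed. The statement fails for signals of linear growth.

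For a symmetric convex band and an arbitrary lattice, we show that the exact threshold is three times the Nyquist rate per dimension. Above it, a single integer filter gives a noise-robust algorithm. We also show that every shift-invariant space with a stable, rapidly decaying $C^1$ generator can be unfolded at a density independent of the dynamic range. For Gaussian generators, this density can be arbitrarily close to the critical one.

**Index Terms.** Integer filters, lattices, modulo sampling, roots of unity, shift-invariant spaces.

## I. Introduction

### A. The Unlimited Sampling Theorem and Its Reach

Bhandari, Krahmer and Raskar [1] proposed folding a signal into the range of the converter before sampling it. They proved that a function of bandwidth $\Omega$ can be recovered from its folded samples, up to a constant, if the sampling period satisfies $T\le 1/(2\Omega e)$. The amplitude does not enter this condition. Their algorithm rests on two facts: finite differences have integer coefficients, so they respect folding, and they shrink oversampled bandlimited signals.

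The authors of [1] asked how far this extends, and named shift-invariant spaces, general lattices and multi-channel systems. In such models the samples may occupy the whole frequency range, so that high-order differences no longer shrink them.

The answer also depends on arithmetic. Sample a B-spline on a rational grid, however fine, and clear denominators. The result is a nonzero spline whose folded samples all vanish. Yet we will see that two samples per knot interval suffice for all amplitudes once the grid has a transcendental offset.

### B. A Solution via Periodic Signals

Two signals have the same folded samples exactly when the samples of their difference form an integer array. We call such an array a *collision*. Periodic collisions are easy to describe, since each period gives a finite-dimensional problem. A general collision is harder to handle. Averaging it destroys integrality, while truncating and repeating it leaves the model.

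We prove that periodic collisions nevertheless account for all of the ambiguity. The reason is that every rapidly decaying convolution equation satisfied by a bounded integer array follows from finitely supported equations with integer coefficients.

### C. Contributions and Overview of Results

$\mathrm C_1)$ We characterize what can be recovered from modulo samples in an arbitrary shift-invariant model (Theorem 1 and Corollary 1).

$\mathrm C_2)$ For bounded functions with spectrum in a symmetric convex set $K$, sampled on a lattice $\Lambda$, we find the exact recovery condition
$$\Lambda^*\cap 6K=\{0\}.$$
The classical condition for the absence of aliasing has $2K$ in place of $6K$. We give an algorithm that works throughout this range and tolerates noise of size a fixed negative power of the dynamic range (Theorem 2).

$\mathrm C_3)$ We prove an unlimited sampling theorem for general shift-invariant spaces (Theorem 3). We then give sampling sets whose density approaches that needed by a converter that never saturates (Theorems 4 and 5).

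The central result can be summarized as follows.

**Theorem (Periodicity Theorem).** *Consider the bounded solutions on $\mathbb Z^d$ of any system of convolution equations with rapidly decaying real kernels. If the output of a rapidly decaying filter is determined by the modulo samples among periodic solutions, then it is determined among all solutions. For each amplitude bound, it can be approximated to any accuracy from a finite window of sufficiently accurate modulo samples.*

### D. Related Problems in Other Fields and Recent Work

- **Bandlimited functions.** For finite-energy signals, any rate above Nyquist gives uniqueness [2], [3]. These arguments use decay at infinity. Romero and Shafkulovska [4] showed that the problem is unstable without an a priori bound and stable under an energy bound. Under an amplitude bound, the oversampling factor $2\pi e$ of [1] was lowered to $\pi$ in [5]. Sufficient conditions on lattices appear in [6]. Integer combinations of modulo samples also underlie integer-forcing decoders [9].

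- **Shift-invariant spaces.** The guarantee for splines in [7] uses a rate that grows with the dynamic range. Kvich and Eldar [8] place an analog low-pass filter before the fold, which returns the problem to the bandlimited setting. We fold the signal itself.

- **Finitely valued sequences.** By a theorem of Szegő and Helson, a finitely valued sequence with a spectral gap is periodic; see [10]. This contains the scalar one-dimensional case of our main theorem, and the factor three in dimension one can be deduced from it. Lachièze-Rey [11] proved periodicity for discrete-valued stationary fields on $\mathbb Z^d$ with spectrum in a simply connected set. Our models need not have any spectral gap, and their collisions need not be periodic.

- **Tilings.** Kari and Szabados [12] studied integer arrays annihilated by a finitely supported filter. Lemma 2 below is theirs. A theorem of Austin, presented in [13], states that one homogeneous scalar equation with a finitely supported integer kernel has a nonzero periodic integer solution if it has a nonzero bounded one. Theorem 1 treats systems with real kernels of infinite support, and it describes the whole ambiguity.

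- **Small integer polynomials.** Their construction by Minkowski's theorem goes back to Hilbert and Fekete; see [14]. They are used in [4] to prove instability. Lemma 1 adapts this classical idea to vectors of filters.

### E. Organization of this Paper

Section II defines the models and describes their periodic collisions. Section III proves the Periodicity Theorem. Section IV treats bandlimited functions on lattices. Section V treats shift-invariant spaces and the role of boundedness. Section VI concludes.

### F. Notation

We normalize the folding range to length one, so that $\mathscr M(x)=x-\lfloor x+1/2\rfloor$. We write $e(x)=\exp(2\pi i x)$ and $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. The dual of a lattice $\Lambda$ is $\Lambda^*$. For a subgroup $H\subset\mathbb Z^d$, its annihilator in $\mathbb T^d$ is $H^\perp$. A *complement* of $H$ is a subgroup $H'$ such that $H\cap H'=\{0\}$ and $H+H'$ has finite index.

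The ring $\mathcal S$ consists of the real arrays on $\mathbb Z^d$ that decay faster than every power, with convolution as product. The symbol of $\psi\in\mathcal S$ is the smooth function $\hat\psi(\theta)=\sum_k\psi[k]e(-\langle k,\theta\rangle)$. For vectors of arrays, $\psi*v=\sum_j\psi_j*v_j$.

We write $z^k$ for the unit impulse at $k$, so that finitely supported arrays are Laurent polynomials. Those with rational entries form the ring $\mathcal R\subset\mathcal S$. Those with integer entries are called *integer filters*.

The *conjugates* of a point $\theta\in\mathbb T^d$ of finite order $n$ are the points $\nu\theta$ with $\gcd(\nu,n)=1$. The automorphism of $\mathbb Q(e(1/n))$ sending $e(1/n)$ to $e(\nu/n)$ is $\sigma_\nu$.

## II. Shift-Invariant Models and Modulo Samples

### A. Mathematical Model

A *model* with $m$ channels is a space
$$V=\{v\in\ell^\infty(\mathbb Z^d;\mathbb R^m):\ \chi*v=0\ \text{ for all }\chi\in\Psi\},\tag{1}$$
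where $\Psi$ is any subset of $\mathcal S^m$. It is linear, shift-invariant and closed under bounded pointwise limits. Its *fiber* at $\theta$ is
$$V(\theta)=\Big\{a\in\mathbb C^m:\ \sum_j\hat\chi_j(\theta)a_j=0\ \text{ for all }\chi\in\Psi\Big\}.$$

The modulo samples of $v$ are $y=\mathscr M(v)$, taken entrywise. A *collision* is an integer-valued element of $V$. An array is *periodic* if it is invariant under a subgroup of finite index. Two examples will be used.

1. **Bandlimited functions.** For a compact symmetric set $K\subset\mathbb R^d$, let $\mathcal B_K$ be the space of bounded real functions with spectrum in $K$. Suppose $(K-K)\cap\mathbb Z^d=\{0\}$. Then
$$f(t)=\sum_kf(k)\,s(t-k),\qquad f\in\mathcal B_K,\tag{2}$$
for a Schwartz function $s$. The sample arrays form a model, with $\Psi$ the set of filters whose symbols vanish near the image of $K$ in $\mathbb T^d$.

2. **Stable filter banks.** Let $B$ be an $m\times l$ matrix over $\mathcal S$ whose symbol has rank $l$ everywhere. The pseudoinverse $\hat B^+$ is smooth. Hence $\{B*c:c\text{ bounded}\}$ is a model, defined by the rows of $I-\hat B\hat B^+$, and its fibers are the ranges of $\hat B(\theta)$. This covers stable periodic sampling of shift-invariant spaces with finitely many rapidly decaying generators, with or without channel filters.

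A model remains a model when its entries are regrouped into channels indexed by the cosets of a sublattice.

We say that a set $X\subset\mathbb R^d$ *unfolds* a class of functions if any two members with the same modulo samples on $X$ differ by an integer constant.

### B. The Structure of Periodic Collisions

**Proposition 1 (Root-of-Unity Test).** *Let $\theta\in\mathbb T^d$ have order $n$. Some periodic collision has a nonzero Fourier coefficient at $\theta$ if and only if there is a nonzero $a\in\mathbb Q(e(1/n))^m$ with*
$$\sigma_\nu(a)\in V(\nu\theta)\qquad\text{whenever }\gcd(\nu,n)=1.\tag{3}$$

*Proof.* A real periodic array $\sum_\theta a_\theta e(\langle k,\theta\rangle)$ lies in $V$ exactly when $a_\theta\in V(\theta)$ for all $\theta$. If the array has integer entries, the formula for its Fourier coefficients shows that $a_\theta\in\mathbb Q(e(1/n))^m$ and $a_{\nu\theta}=\sigma_\nu(a_\theta)$.

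Conversely, given (3), the array $\sum_\nu\sigma_\nu(a)e(\langle k,\nu\theta\rangle)$ lies in $V$. Its entries are traces, so they are rational, and an integer multiple is a collision. ∎

## III. On Identifiability in Shift-Invariant Models

### A. Three Tools

The first tool is a version of Dirichlet's approximation theorem for filters.

**Lemma 1.** *Let $\psi=(\psi_1,\dots,\psi_r)\ne0$ be a vector of rapidly decaying real arrays on $\mathbb Z^{d'}$, where $d'\ge0$. For every $\gamma>0$ there are a nonzero vector $P$ of integer filters and a finitely supported real array $g$ such that*
$$\sum_j\|P_j-g*\psi_j\|_1<\gamma .$$

*Proof.* For $d'=0$ this is Dirichlet's theorem. Let $d'\ge1$, and let $\psi^{(n)}$ be the restriction of $\psi$ to $[-n,n]^{d'}$. Consider the map
$$L:g\mapsto(g*\psi_j^{(n)})_j$$
from arrays on $[0,n)^{d'}$ into $\mathbb R^D$, where $D=r(3n)^{d'}$.

The operator $L^*L$ has trace $n^{d'}\|\psi^{(n)}\|_2^2$ and norm at most $\|\psi\|_1^2$. So there is $c>0$ such that, for all large $n$, the map $L$ has $s\ge cD$ singular values that are at least $c$. Choose an orthonormal basis $b_1,\dots,b_D$ of $\mathbb R^D$ with $b_i=Lg_i$ and $\|g_i\|_2\le1/c$ for $i\le s$.

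The box
$$\Big\{\sum_it_ib_i:\ |t_i|\le D^{3/c}\text{ for }i\le s,\quad |t_i|\le D^{-2}\text{ for }i>s\Big\}$$
has volume greater than $2^D$. By Minkowski's theorem it contains a nonzero integer point $P=\sum t_ib_i$.

Put $g=\sum_{i\le s}t_ig_i$. Then $\|P-Lg\|_1\le1/D$, and $\|g\|_1$ is bounded by a fixed power of $n$. The tail $\|\psi-\psi^{(n)}\|_1$ decays faster than every power of $n$. Hence the required error tends to zero as $n\to\infty$. ∎

The second tool is due to Kari and Szabados [12]. We include its short proof.

**Lemma 2.** *Let $u$ be a bounded integer array, and let $D\in\mathcal R$ be nonzero and supported in a subgroup $H'$. If $D*u=0$, then $u$ is annihilated by a product of factors $z^k-1$ with $k\in H'\setminus\{0\}$.*

*Proof.* We may assume that $D$ has integer entries. For a prime $p>\|D\|_1\|u\|_\infty$ we have $D(z^p)\equiv D(z)^p \pmod p$. The entries of $D(z^p)*u$ are thus divisible by $p$ and smaller than $p$ in modulus, so they vanish.

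The argument can be repeated, since $D(z^p)$ has the same norm as $D$. Hence $D(z^{1+jQ})*u=0$ for all $j\ge0$, where $Q$ is the product of the remaining primes. That is,
$$\sum_{k\in\operatorname{supp}D}(z^{Qk})^j*\big(D[k]z^k*u\big)=0,\qquad j\ge0 .$$
By Cramer's rule, the Vandermonde determinant of the elements $z^{Qk}$ annihilates $u$. Up to a signed monomial, this determinant is a product of the stated form. ∎

The third tool is a theorem of Malgrange [15, Ch. VI, Cor. 1.12]: the ring of germs of smooth functions at a point of $\mathbb R^d$ is flat over the ring of germs of analytic functions.

**Lemma 3.** *Let $M$ be an $\mathcal R$-module, let $D_1,\dots,D_s\in\mathcal R$, and let $M_0$ be the submodule annihilated by all $D_i$. Every element of $\mathcal S\otimes_{\mathcal R}M$ annihilated by all $D_i$ is a finite sum of terms $\psi\otimes u$ with $u\in M_0$.*

*Proof.* Analytic germs at a point of the torus form a flat module over the Laurent polynomials. By Malgrange's theorem, so do smooth germs. Thus a linear relation with smooth coefficients among finitely many Laurent polynomials is locally a smooth combination of a fixed finite set of polynomial relations. A partition of unity makes this representation global. So $C^\infty(\mathbb T^d;\mathbb C)\cong\mathcal S\oplus i\mathcal S$ is flat over $\mathcal R$, and therefore so is $\mathcal S$. Now tensor the exact sequence $0\to M_0\to M\to M^s$ with $\mathcal S$. ∎

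### B. Equations Satisfied by an Integer Array

Fix a bounded integer array $q=(q_1,\dots,q_m)$, and put
$$M=\mathcal R*q_1+\dots+\mathcal R*q_m .$$
This is a Noetherian $\mathcal R$-module. Each of its elements is a rational multiple of a bounded integer array. All tensor products below are over $\mathcal R$.

**Lemma 4 (Normal Form).** *Every nonzero $x\in\mathcal S\otimes M$ has a nonzero $\mathcal R$-multiple*
$$\sum_{j=1}^r\phi_j\otimes u_j\tag{4}$$
*with the following properties, for some subgroup $H$ and complement $H'$. The $\phi_j\in\mathcal S$ are supported in $H'$. The $u_j\in M$ are $H$-invariant and linearly independent over $\mathcal R'=\mathbb Q[z^k:k\in H']$.*

*Proof.* Among the nonzero $\mathcal R$-multiples of $x$, choose one whose stabilizer in $\mathbb Z^d$ has the largest rank. Call it $x$ again, put $H=\{k:z^kx=x\}$, and choose a complement $H'$.

We first show that no nonzero $D\in\mathcal R'$ annihilates $x$. Otherwise, by Lemma 3, $x$ is a finite sum of terms $\psi\otimes u$ with $D*u=0$. By Lemma 2, a product of factors $z^k-1$ with $k\in H'\setminus\{0\}$ annihilates $x$. Apply these factors one at a time. The last nonzero result is fixed by $H$ and by a nonzero element of $H'$, which contradicts maximality.

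Let $h_1,\dots,h_s$ be a basis of $H$. By Lemma 3 applied to the $z^{h_i}-1$, the element $x$ is a finite sum of terms $\psi\otimes u$ with $u$ invariant under $H$. Every $\psi\in\mathcal S$ can be written as
$$\psi=\sum_a z^a*\psi_a+\sum_i(z^{h_i}-1)*\psi_i'.$$
Here $a$ runs over representatives of $\mathbb Z^d/(H+H')$, all the arrays lie in $\mathcal S$, and the $\psi_a$ are supported in $H'$. To see this, split $\psi$ along cosets and sum by parts in each direction $h_i$.

The second sum contributes nothing to $\psi\otimes u$. Hence $x=\sum_l\psi_l\otimes u_l$, with each $\psi_l$ supported in $H'$ and each $u_l$ invariant under $H$. Select a maximal $\mathcal R'$-independent subset of the $u_l$. Some nonzero $D\in\mathcal R'$ maps every $u_l$ into the $\mathcal R'$-span of this subset. Then $Dx$ is nonzero and has the form (4). ∎

**Proposition 2.** *If $\chi\in\mathcal S^m$ and $\chi*q=0$, then $\sum_j\chi_j\otimes q_j=0$ in $\mathcal S\otimes M$.*

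Equivalently, $\chi$ is an $\mathcal S$-linear combination of vectors of integer filters that annihilate $q$.

*Proof.* Suppose the tensor is nonzero, and take a multiple of the form (4). The map $\phi\otimes u\mapsto\phi*u$ is well defined and $\mathcal R$-linear, so $\sum_j\phi_j*u_j=0$. After scaling, the $u_j$ have integer entries.

Apply Lemma 1 to $(\phi_j)$ on the group $H'$, with $\gamma=1/\max_j\|u_j\|_\infty$. The integer array
$$\sum_jP_j*u_j=\sum_j(P_j-g*\phi_j)*u_j$$
has all entries of modulus less than one, so it vanishes. This contradicts the independence of the $u_j$ over $\mathcal R'$. ∎

### C. Reduction to Periodic Signals

**Theorem 1 (Periodicity Theorem).** *Let $V$ be a model and let $\psi\in\mathcal S^m$. The following are equivalent.*

*(a) Periodic signals $v,v'\in V$ with the same modulo samples satisfy $\psi*v=\psi*v'$.*

*(b) All signals $v,v'\in V$ with the same modulo samples satisfy $\psi*v=\psi*v'$.*

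*(c) For all $A,\gamma>0$ there are $\delta>0$ and $n\in\mathbb N$ with the following property. If $v,v'\in V$ have amplitude at most $A$ and*
$$\operatorname{dist}\big(v[l]-v'[l],\mathbb Z^m\big)\le\delta\qquad\text{for }|l-k|\le n,$$
*then $|(\psi*v)[k]-(\psi*v')[k]|\le\gamma$.*

*Proof.* Clearly (c) implies (b), and (b) implies (a).

Suppose (c) fails for some $A$ and $\gamma$. Take counterexamples with $\delta=1/n$, shifted so that $k=0$. A subsequence of the differences $v-v'$ converges pointwise and boundedly to a collision $q$ with $|(\psi*q)[0]|\ge\gamma$. So (b) fails.

It remains to prove that (a) implies (b). Let $q$ be a collision with $\psi*q\ne0$. We construct a periodic collision with the same property.

*Step 1: a linear functional.* Form $M$ from $q$ as above. The element $x=\sum_j\psi_j\otimes q_j$ is nonzero. By Lemma 4 there is $E\in\mathcal R$ such that $Ex$ has the form (4), say with $\phi_1\ne0$. The quotient
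$$M_H=M\Big/\sum_{h\in H}(z^h-1)*M$$
is finitely generated over $\mathcal R'$.

The images of $u_1,\dots,u_r$ in $M_H$ remain independent. Indeed, an $H$-invariant array that is a finite sum of terms $(z^h-1)*w$ with $w$ bounded must vanish, as one sees by averaging over large boxes in $H$.

Pass to the fraction field of $\mathcal R'$, choose a linear functional, and clear denominators. This gives an $\mathcal R'$-linear map $\ell:M\to\mathcal R'$ with
$$\ell(z^h*u)=\ell(u)\quad(h\in H),\qquad \ell(u_1)\ne0,\qquad \ell(u_j)=0\quad(j>1).$$

*Step 2: a new solution.* For $u\in M$, define an array $\tau(u)$ on $\mathbb Z^d$ by
$$\tau(u)[k]=\ell(z^{-k}*u)[0].$$
The map $\tau$ is $\mathcal R$-linear. Each $\tau(u)$ is rational, $H$-invariant, and finitely supported on every coset of $H'$. It is therefore supported on finitely many cosets of $H$ and takes finitely many values. On $H'$ itself it equals $\ell(u)$.

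Put $q'=(\tau(q_1),\dots,\tau(q_m))$. The map $\phi\otimes u\mapsto\phi*\tau(u)$ is well defined on $\mathcal S\otimes M$. For $\chi\in\Psi$, Proposition 2 gives $\sum_j\chi_j\otimes q_j=0$, and hence $\chi*q'=0$. So $q'\in V$.

Applying the same map to $Ex$ gives
$$E*(\psi*q')=\sum_j\phi_j*\tau(u_j).$$
On $H'$ the right side equals $\phi_1*\ell(u_1)$. This is nonzero, because the zero set of a nonzero trigonometric polynomial has empty interior. Thus $\psi*q'\ne0$.

*Step 3: periodization.* For large $n$, the translates of $q'$ by $nH'$ have disjoint supports. Their sum $q^{(n)}$ lies in $V$ and is invariant under $H+nH'$, so it is periodic. As $n\to\infty$ it converges to $q'$ pointwise and boundedly. Hence $\psi*q^{(n)}\neq0$ for some $n$. An integer multiple of $q^{(n)}$ is the required periodic collision. ∎

Part (c) describes a decoder. Given a window of modulo samples with noise at most $\delta/2$, choose any signal of amplitude at most $A$ that fits them within this tolerance.

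Letting $\psi$ range over the first differences in each channel, and using Proposition 1, gives the following criterion.

**Corollary 1.** *Modulo samples determine every signal in $V$ up to a constant integer vector if and only if (3) has no nonzero solution at any point of finite order $n>1$.*

## IV. Recovery Conditions and an Algorithm on Lattices

### A. Overview of the Recovery Scheme

The algorithm of [1] needs three properties of the difference operator. Its coefficients are integers, its symbol has modulus less than one on the band, and its symbol vanishes only at the origin. For a general band and lattice, a filter with these properties need not be a finite difference. We show that one exists whenever the test of Corollary 1 is passed. After a linear change of variables, we may take $\Lambda=\mathbb Z^d$.

### B. Towards a Recovery Guarantee

**Proposition 3.** *Let $\Sigma\subset\mathbb T^d$ be compact and symmetric, with $0\in\Sigma$. Suppose that every nonzero point of finite order has a conjugate outside $\Sigma$. Then there is an integer filter $G$ such that $0\le\hat G\le1/2$ on $\Sigma$ and the only zero of $\hat G$ in $\mathbb T^d$ is the origin.*

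*Proof.* Let $\mathcal P$ be the set of integer filters $P$ with $\max_\Sigma|\hat P|<1$. The ideal it generates in the ring of integer filters has finitely many generators $P_1,\dots,P_s\in\mathcal P$. Let $\mathcal Z\subset\mathbb T^d$ be the common zero set of their symbols. The symbol of every member of $\mathcal P$ vanishes on $\mathcal Z$. Also $0\in\mathcal Z$, since each $\hat P_j(0)$ is an integer.

For large $l$, the filter
$$G=\sum_j\big(P_j(z)P_j(z^{-1})\big)^l$$
satisfies $0\le\hat G\le1/2$ on $\Sigma$, and its symbol has zero set $\mathcal Z$. We show that $\mathcal Z=\{0\}$.

*Step 1: dilations preserve $\mathcal Z$.* For a prime $p>1+\max_j\|P_j\|_1$, the filter
$$\frac{P_j(z^p)-P_j(z)^p}{p}$$
has integer entries and belongs to $\mathcal P$. Hence $\hat P_j(p\theta)=0$ for $\theta\in\mathcal Z$. It follows that $(1+iQ)\mathcal Z\subset\mathcal Z$ for all integers $i\ge0$, where $Q$ is the product of the remaining primes.

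*Step 2: $\mathcal Z$ is a finite union of cosets.* Fix $\theta\in\mathcal Z$. Group the terms of $\hat P_j(\theta)$ by the value of $e(Q\langle k,\theta\rangle)$. By Step 1 and the invertibility of Vandermonde matrices, each group sums to zero.

Let $L$ be the subgroup generated by all differences $k-k'$ of indices in a common group, over all $j$. Adding an element of $L^\perp$ to $\theta$ multiplies each group by a single factor. So $\theta+L^\perp\subset\mathcal Z$.

Only finitely many $L$ occur. Each gives only finitely many cosets, because $Q\theta\in L^\perp$. Splitting them into components, we find that $\mathcal Z$ is a finite union of sets $C$, each a translate of a subtorus by a point of finite order.

*Step 3: choosing a coset.* Let $H_C$ be the group of all $k$ with $e(\langle k,\theta\rangle)=1$ on $C$. Then $C$ is a connected component of $H_C^\perp$. Choose $C$ so that $H=H_C$ is minimal under inclusion. If $H=\mathbb Z^d$, then $\mathcal Z=\{0\}$ and we are done.

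Otherwise write $C=\theta_0+T_0$, with $T_0$ a subtorus and $\theta_0\ne0$ of finite order. The vanishing of $\hat P_j$ on $C$ amounts to finitely many integer linear relations among the roots of unity $e(-\langle k,\theta_0\rangle)$. These survive conjugation. So each set $\nu\theta_0+T_0$ lies in $\mathcal Z$, and it has the same group $H$. By hypothesis one of these sets is not contained in $\Sigma$. We add it to the list and call it $C$.

For every $C'$ in the list with $H_{C'}\ne H$, choose $k\in H_{C'}\setminus H$. Let $R$ be the product of the corresponding factors $z^k-1$. Then $\hat R$ vanishes on $\mathcal Z\setminus H^\perp$, but not identically on $C$. Choose a nonempty relatively open set $U\subset C$ that avoids $\Sigma$ and the zeros of $\hat R$.

*Step 4: a new small filter.* Take a nonzero, real, even, smooth function on $H^\perp$ supported in $U\cup(-U)$. Its Fourier coefficients form a rapidly decaying real array on $\mathbb Z^d/H$. We regard this as a finite vector of arrays on a complement $H'$.

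Apply Lemma 1 with $\gamma=1/(2\|R\|_1)$. It gives a nonzero finitely supported integer array $P$ on $\mathbb Z^d/H$ with $|\hat P|<\gamma$ on $H^\perp\setminus(U\cup(-U))$. By Parseval's identity, $\max_{H^\perp}|\hat P|\ge1$. Since $|\hat P|$ is even, $\hat P$ is nonzero somewhere in $U$.

Lift $P$ to an integer filter on $\mathbb Z^d$. Then $|\hat R\hat P|\le1/2$ on $\mathcal Z\cap\Sigma$. Hence $\hat G$ is bounded away from zero on the compact part of $\Sigma$ where $|\hat R\hat P|\ge3/4$. Therefore $RP(1-G)^N\in\mathcal P$ for large $N$. But its symbol is nonzero somewhere in $U\subset\mathcal Z$, a contradiction. ∎

For convex bands, the hypothesis follows from a geometric condition.

**Lemma 5.** *Let $K\subset\mathbb R^d$ be compact, convex and symmetric, with $\mathbb Z^d\cap6K=\{0\}$. Then every nonzero point of finite order in $\mathbb T^d$ has a conjugate outside the image of $K$.*

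*Proof.* Suppose that $\theta$ has order $n>1$ and that each conjugate $\nu\theta$ has a representative $\xi_\nu\in K$. Choose $\nu$ so that $|\xi_\nu|$ is largest.

There are units $\nu',\nu''$ modulo $n$ with $4\nu\equiv\nu'+\nu''$. By the Chinese remainder theorem it is enough to choose $\nu'\not\equiv0,4\nu$ modulo each prime dividing $n$. This is possible for odd primes, and also for the prime two, where the forbidden residues coincide.

Then $4\xi_\nu-\xi_{\nu'}-\xi_{\nu''}$ lies in $\mathbb Z^d\cap6K$, so it vanishes. Thus $4|\xi_\nu|\le2|\xi_\nu|$, which forces $\xi_\nu=0$ and contradicts $n>1$. ∎

### C. Recovery in the Presence of Bounded Noise

Assume $\mathbb Z^d\cap 6K=\{0\}$, and let $G$ be given by Proposition 3 for the image $\Sigma$ of $K$. Choose a smooth cutoff equal to one near $\Sigma$ and supported where $|\hat G|\le2/3$. Its product with $\hat G^N$ has Fourier coefficients of $\ell^1$ norm $O(N^{d+1}(2/3)^N)$. Hence the samples $v$ of any $f\in\mathcal B_K$ satisfy
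$$\|G^N*v\|_\infty\le C_0(3/4)^N\|v\|_\infty .\tag{5}$$

Let $\Delta_i$ be the first difference in direction $i$. Fix an even smooth function $\beta$ that is supported in $(-1/2,1/2)^d$ and equals one near zero. For $0<\rho\le1$, the filter with symbol $\hat\Delta_i(\theta)\beta(\theta/\rho)$ has $\ell^1$ norm at most $C_1\rho$, by scaling. We take $C_1\ge1$.

> **Algorithm 1: Recovery on a Lattice**
>
> **Data:** $y_\eta=\mathscr M(v)+\eta$ and $A\ge\max(1,\|f\|_\infty)$.
> **Result:** $\tilde f\approx f$, up to an integer.
>
> 1. Choose the least $N\ge1$ with $C_0(3/4)^NA<1/4$. Put $\rho=1/(4C_1A)$.
> 2. Compute $w=\mathscr M(G^N*y_\eta)-G^N*y_\eta$.
> 3. For each $i$, apply to $w$ the filter with symbol $\hat\Delta_i(\theta)\,(1-\beta(\theta/\rho))\,\hat G(\theta)^{-N}$, and round to integers.
> 4. Sum these differences along lattice paths to obtain an array $\tilde\varepsilon$ with $\tilde\varepsilon[0]=0$.
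> 5. Apply (2) to the samples $y_\eta+\tilde\varepsilon$.

**Theorem 2 (Unlimited Sampling on Lattices).** *Let $K\subset\mathbb R^d$ be compact, convex and symmetric. A lattice $\Lambda$ unfolds $\mathcal B_K$ if and only if*
$$\Lambda^*\cap6K=\{0\}.\tag{6}$$
*Under (6) there are $c,C,\alpha>0$, depending only on $K$ and $\Lambda$, with the following property. If $\|\eta\|_\infty\le cA^{-\alpha}$, then Algorithm 1 returns $\tilde f$ with $\|\tilde f-f-n\|_\infty\le C\|\eta\|_\infty$ for some integer $n$.*

*Proof.* If $0\ne\xi\in\Lambda^*\cap6K$, then $2\cos(2\pi\langle\xi,t\rangle/6)$ is a nonconstant member of $\mathcal B_K$ with integer values on $\Lambda$. So (6) is necessary.

Assume (6), and let $\varepsilon=v-\mathscr M(v)$. Since $N=O(1+\log A)$, we can choose $c$ and $\alpha$ so that $\|G\|_1^N\|\eta\|_\infty\le1/4$. By (5), the array
$$G^N*y_\eta+G^N*\varepsilon=G^N*(v+\eta)$$
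has all entries of modulus less than $1/2$. As $G^N*\varepsilon$ is an integer array, Step 2 returns $w=G^N*\varepsilon$. This is the commutation argument of [1], with $G$ in place of the difference operator.

The symbol in Step 3 is smooth, because $\hat G$ vanishes only at zero. Before rounding, the output differs from $\Delta_i\varepsilon$ by at most $C_1\rho(A+1/2)<1/2$. So Step 3 returns $\Delta_i\varepsilon$ exactly, and $\tilde\varepsilon-\varepsilon$ is an integer constant. Finally, (2) applies because $K-K\subset6K$. It reproduces constants and is bounded on $\ell^\infty$, which gives the error estimate. Taking $\eta=0$ proves sufficiency. ∎

In dimension one, (6) reads $T<\pi/(3\Omega)$.

The obstruction also matters for finite-energy signals. If $\xi$ lies in the interior of $6K$, multiply the cosine above by a slowly varying bandlimited envelope. This gives finite-energy members of $\mathcal B_K$ of bounded amplitude that approach a nonconstant collision on every fixed window. So no decoder with a fixed window can recover their first differences stably.

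## V. Shift-Invariant Spaces and Sharpness

For a continuous, rapidly decaying real generator $\varphi$ on $\mathbb R^d$, put
$$\mathcal V_\varphi=\Big\{\sum_kc[k]\varphi(\cdot-k):c\text{ bounded}\Big\},\qquad \Phi(t,\theta)=\sum_ke(\langle k,\theta\rangle)\varphi(t-k).$$
The generator is *stable* if $\Phi(\cdot,\theta)\not\equiv0$ for every $\theta$. We have
$$\Phi(t+k,\theta)=e(\langle k,\theta\rangle)\Phi(t,\theta).\tag{7}$$

Sampling on $\{x_1,\dots,x_m\}+\mathbb Z^d$ gives a filter bank with symbol $(\Phi(x_j,\theta))_j$. If this vector never vanishes, the samples determine the coefficients and form a model whose fiber at $\theta$ is the line it spans.

### A. A Density Independent of the Dynamic Range

**Theorem 3 (Unlimited Sampling in Shift-Invariant Spaces).** *Let $\varphi\in C^1(\mathbb R^d)$ be stable, with $\varphi$ and $\nabla\varphi$ rapidly decaying. There is a finite set $X$ such that $X+\mathbb Z^d$ unfolds $\mathcal V_\varphi$.*

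*Proof.* By compactness, there is a finite set $X_0$ such that $(\Phi(x,\theta))_{x\in X_0}$ never vanishes. By (7), $\Phi(\cdot,\theta)$ is nonconstant for $\theta\ne0$.

We claim that there are finitely many balls $U_i\subset\mathbb R^d$ with the following property: whenever $\Phi(\cdot,\theta)$ is nonconstant, its gradient has no zero on at least one $U_i$. If $\Phi(\cdot,0)$ is nonconstant, this follows from continuity and the compactness of $\mathbb T^d$.

Otherwise $\Phi(\cdot,0)$ is a constant $b\ne0$. For a unit vector $\omega$, the function $\rho^{-1}\nabla_t\Phi(t,\rho\omega)$ then extends continuously to $\rho=0$, jointly in all variables. Its limit is the gradient of $W_\omega(t)=\partial_\rho\Phi(t,\rho\omega)|_{\rho=0}$. By (7),
$$W_\omega(t+k)-W_\omega(t)=2\pi i\,b\,\langle k,\omega\rangle,$$
so $W_\omega$ is nonconstant. Compactness of the unit sphere gives the claim on a punctured neighborhood of zero. Compactness of the rest of the torus completes it.

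For each $\theta$ of finite order with $\Phi(\cdot,\theta)$ nonconstant, fix such a ball $U_i$ and a point $x\in X_0$ with $\Phi(x,\theta)\ne0$. The level sets of $\Phi(\cdot,\theta)$ in $U_i$ have measure zero. So $\Phi(t,\theta)/\Phi(x,\theta)$ is transcendental for almost every $t\in U_i$. There are countably many $\theta$, so we can pick $t_i\in U_i$ outside all the exceptional sets. Put $X=X_0\cup\{t_i\}$.

None of these fibers contains a nonzero algebraic vector. By Corollary 1, every collision is a constant array, and so comes from a multiple of $\Phi(\cdot,0)$. If that function is nonconstant, the choice of $X$ at $\theta=0$ forces the multiple to be zero. ∎

### B. Approaching the Critical Density

A periodic set of density less than one cannot determine the members of $\mathcal V_\varphi$ for a stable generator, even from unfolded samples. This follows by counting dimensions over one period. For analytic signals, folding costs arbitrarily little extra density.

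**Theorem 4 (One Extra Sample per Block).** *Let $\mathcal F$ be one of the following classes.*

*(i) $\mathcal V_\varphi$, where $\varphi$ extends holomorphically to a strip around $\mathbb R^d$ with uniform rapid decay, and $\Phi(0,\theta)\ne0$ for all $\theta$.*

*(ii) $\mathcal B_K$, where $K$ is compact and symmetric and $(K-K)\cap\mathbb Z^d=\{0\}$.*

*For almost every $t\in\mathbb R^d$ and every integer $p\ge1$, the set $\mathbb Z^d\cup(t+p\mathbb Z^d)$ unfolds $\mathcal F$. Its density is $1+p^{-d}$.*

*Proof.* In both cases the samples on $\mathbb Z^d$ form a model and determine $f$ through a rapidly decaying interpolation kernel. The extra samples are thus the output of a rapidly decaying filter. After regrouping over $p\mathbb Z^d$, all the samples together form a model.

Only countably many $f\in\mathcal F$ have periodic integer samples on $\mathbb Z^d$. Each is real analytic, so $f^{-1}(\mathbb Z)$ has measure zero unless $f$ is constant. Choose $t$ outside these null sets. Then every periodic collision comes from a constant function. By Theorem 1, every collision is invariant under $p\mathbb Z^d$. It is therefore periodic, and so it comes from a constant function too. ∎

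Case (i) includes Gaussians in every dimension. Case (ii) shows that the factor three in Theorem 2 disappears once a sparse extra coset is allowed.

Uniform grids can also come close to the critical density.

**Theorem 5 (Uniform Grids).** *Let $d=1$.*

*(a) Let $\varphi(t)=\exp(-at^2)$ with $a>0$, and let $0<T<1$ be rational. For all but countably many $x$, the modulo samples on $x+T\mathbb Z$ determine every $f\in\mathcal V_\varphi$ exactly.*

*(b) Let $\varphi$ be the B-spline of degree $n\ge1$ with knots $0,\dots,n+1$. For every transcendental $x$, the grid $x+\frac12\mathbb Z$ unfolds $\mathcal V_\varphi$.*

*Proof.* (a) We use the following consequence of [16]. If a combination of integer shifts of a Gaussian with bounded coefficients vanishes on a separated set of lower Beurling density greater than one, then all its coefficients vanish.

Write $T=p/r$. Group the coefficients in blocks of $p$ and the samples in blocks of $r$. By the quoted result the symbol has full column rank, so the samples on $x+T\mathbb Z$ form a model $V_x$.

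A given periodic sequence belongs to $V_x$ exactly when it lies in the range of a finite matrix of full column rank whose entries are analytic in $x$. This happens either for a discrete set of $x$ or for all $x$. There are countably many periodic integer sequences. By Theorem 1, it is enough to show that no nonzero periodic sequence lies in every $V_x$.

The complex sequences of a given period that lie in the complexification of every $V_x$ form a shift-invariant space, since the shift maps $V_x$ to $V_{x+T}$. If this space is nonzero, it contains an exponential $e(\omega kT)$. So for each $x$ there are unique bounded coefficients $c_j(x)$, continuous in $x$, with
$$\sum_jc_j(x)\varphi(t-j)=e(\omega t)\qquad\text{for }t\in x+T\mathbb Z .$$
Uniqueness shows that $c_0$ has period $T$ and that $c_j(x)=e(\omega j)c_0(x-j)$. Setting $t=x$ gives
$$\sum_je(-\omega(x-j))\,(c_0\varphi)(x-j)=1\qquad\text{for all }x.$$

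Hence the Fourier transform $F$ of $c_0\varphi$ satisfies $F(\omega)=1$ and $F(\omega+j)=0$ for all integers $j\ne0$. Expanding $c_0$ in a Fourier series shows that $F$ is a combination of the Gaussians $\hat\varphi(\cdot-l/T)$, $l\in\mathbb Z$, with bounded coefficients. These shifts have density $T$, while the listed zeros have density $1>T$. After rescaling, the quoted result gives $F=0$, a contradiction.

(b) We may assume $0<x<1/2$. The function $\Phi$ has exactly one zero in $[0,1)\times\mathbb T$ [17], so the samples form a model with two channels.

For rational $\theta\ne0$, the restriction of $\Phi(\cdot,\theta)$ to $[0,1]$ is a polynomial $E$ of degree $n$ with algebraic coefficients. Its leading coefficient is $(1-e(-\theta))^n/n!$. If the fiber contained a nonzero algebraic vector, then $bE(x)=b'E(x+1/2)$ for some algebraic $(b,b')\ne(0,0)$. As $x$ is transcendental, this would be a polynomial identity. Comparing leading coefficients gives $b=b'$, so $E$ would be periodic, which is impossible. Now apply Corollary 1 and use $\Phi(\cdot,0)=1$. ∎

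In Theorems 3–5, recovery is also local and stable in the sense of Theorem 1(c).

### C. Sharpness of the Boundedness Assumption

**Proposition 4.** *There is a filter $\psi\in\mathcal S$ on $\mathbb Z$ such that the model $\{(v,\psi*v):v\text{ bounded}\}$ has no nonzero collision, while $\psi*q$ is integer-valued for a nonzero integer sequence $q$ of at most linear growth.*

*Proof.* Put $n_0=c_0=1$. For $j\ge1$, choose $r_j\ge4$ divisible by $jc_{j-1}$, and set
$$n_j=r_jn_{j-1},\qquad c_j=n_j^{\,j},\qquad b_j=\sum_{i=0}^{r_j-1}z^{in_{j-1}},\qquad \psi=\sum_{j\ge1}\frac{b_j}{c_j}.$$
Then $\psi\in\mathcal S$.

For rational $\theta$ we have $\hat b_j(\theta)=r_j$ for all large $j$. So $\hat\psi(\theta)$ differs by an algebraic number from $\sum_jr_j/c_j$. The $j$-th partial sum of this series has denominator dividing $c_j$, and the remainder is positive and at most $2c_j^{-j}$. The sum is thus a Liouville number, and $\hat\psi(\theta)$ is transcendental. By Proposition 1 and Theorem 1, there is no nonzero collision.

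Now let $q^{(0)}\equiv1$. Obtain $q^{(j)}$ from $q^{(j-1)}$ by multiplying by $1-r_j$ on the block $\lfloor r_j/2\rfloor n_{j-1}+[0,n_{j-1})$ and on its translates by $n_j\mathbb Z$. Then $q^{(j)}$ has period $n_j$ and amplitude at most $n_j$, and $b_j*q^{(j)}=0$.

Step $j$ changes only entries with $|k|\ge n_j/4$. So the sequences converge pointwise to an integer sequence $q$ with $q[0]=1$ and $|q[k]|\le\max(1,4|k|)$. All changes after step $j$ are multiples of $c_j$, so $c_j$ divides $b_j*q$. Each entry of $\psi*q$ is therefore an absolutely convergent sum of integers, and hence an integer. ∎

## VI. Conclusion

### A. Summary of Results

In every model of the form (1), periodic signals account for all the information lost by folding (Theorem 1). Identifiability is therefore decided at roots of unity. For symmetric convex bands on lattices, the threshold is exactly three times the Nyquist rate per dimension, and one integer filter achieves recovery throughout the admissible range (Theorem 2). Shift-invariant spaces admit unlimited sampling without a prefilter (Theorem 3), and Gaussian spaces do so at densities arbitrarily close to the critical one (Theorems 4 and 5).

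### B. Future Directions

- **Quantitative stability.** Theorem 1(c) comes from compactness and gives no bound on the window or the noise tolerance. We obtain a polynomial noise tolerance only in Theorem 2. It is natural to ask for one in Theorems 3–5 for almost every choice of offsets.

- **Filter design.** Proposition 3 does not bound the size of $G$, which controls the exponent $\alpha$. Short filters for the bands and lattices used in imaging would be needed to make Algorithm 1 practical.

- **Incommensurate grids.** A uniform grid with irrational step shares no translation with the lattice of the generator. Such sampling schemes lie outside the models considered here.
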